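# RANKING UNDER BOUNDED SMEARING: A DERIVATIVE-FREE PROOF FROM ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The root cause analysis method CULPRIT scores each component of a system by the mean absolute value of a structural residual. Its main theorem says when this score puts the faulty components on top. The original proof treats the score as a convex function of the fault's shift and computes a one-sided derivative. We prove the full theorem without convex analysis, derivatives or limits. Under symmetric noise, the score equals the expected maximum of the size of the noise and the size of the shift, and the ranking can be read off this formula. The formula also gives the exact ranking condition when the theorem's support hypothesis is dropped, and a weaker sufficient condition for shifts that vary in time.

## 1 INTRODUCTION

Root cause analysis (RCA) has to tell a failed component from the components that merely react to it. A worn turbine stage, for instance, disturbs the next stage, and a thermometer between the two reports on both. CULPRIT (Anonymous, 2026) estimates one latent per component, subtracts the part predicted by its parents, and ranks the components by the mean absolute value of the remainder. Shared sensors and imperfect coefficients let part of a fault leak into healthy components, an effect called *smearing*. Theorem 3.2 of that paper, stated in full in its Appendix C.2, says how much smearing the ranking tolerates.

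The only earlier proof we know is the original one. Its central step shows that $\mathbb E|X+a|$ increases strictly with $|a|$ for symmetric noise $X$ with zero in its support. The noise may have atoms, so this function need not be differentiable, and the proof works with its convexity and its right derivative.

In this paper, we replace that analysis with the elementary identity

$$|x+a|+|x-a|=2\max(|x|,|a|). \tag{1}$$

For symmetric $X$ it gives $\mathbb E|X+a|=\mathbb E\max(|X|,|a|)$. The quantity inside the second expectation is monotone in $|a|$ at every outcome. The identity is well known in the study of random signs (e.g., Tang & Tkocz, 2026, Equation 7), and we claim only its use here.

Our contributions are the following:

- We prove all three parts of the ranking theorem directly from the model, using no lemma of the original paper (Theorem 3.1).
- We use the same formula to remove the support hypothesis and to relax the sample-by-sample comparison of varying shifts (Propositions 4.1 and 4.2). The proof of the theorem does not depend on these additions.

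## 2 COMPONENT RANKING AS A COMPARISON OF SHIFTS

This section fixes the model and the score. Components are indexed by $c\in\{1,\dots,m\}$ and samples by $t$ in a finite fault window. We write $\operatorname{avg}_t$ for the average over that window, and all expectations are taken under the fault.

**Generative model.** The condition-matched sensor residuals $y_t\in\mathbb R^n$ and the latent state $z_t\in\mathbb R^m$ obey the following assumption.

**Assumption 2.1** (Linear model with shifted means). In the fault window,

$$y_t=Wz_t+\nu_t,\qquad z_t=Bz_t+\zeta_t,\qquad \mathbb E\nu_t=0,\qquad \mathbb E\zeta_t=\vartheta_t,$$

where $\nu_t$ and $\zeta_t$ are integrable and $I-B$ is invertible. The *root cause set* is $S^\star=\{c:\vartheta_{t,c}\ne0\text{ for some }t\}$.

Assumptions C.1 to C.3 of Anonymous (2026) imply this one. The first supplies the mixing equation with centred noise. The second supplies the equation for $z_t$, a spectral radius of $B$ below one, and a centred healthy exogenous process. The third translates that process by $\vartheta_t$, exactly on the root causes.

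**Fitted maps.** As in the original theorem, the quantities fitted on healthy data are held fixed. They are a projection matrix $P$ (written $D^{-1}\hat W^\top$ there), a matrix $\hat B$ of parent coefficients, and positive scales $\tilde D=\operatorname{diag}(\tilde s_c)$. Split $PW=D_\alpha+H$ into its diagonal part $D_\alpha=\operatorname{diag}(\alpha_c)$ and the rest. We keep the original standing convention that every $\alpha_c\neq0$. The *structural residual* and the *population separated displacement* are

$$\tilde z_t=\tilde D^{-1}(I-\hat B)Py_t,\qquad \bar\Delta(c)=\operatorname{avg}_t\mathbb E\big|\tilde z_t^{(c)}\big|. \tag{2}$$

**Definition 2.2** (Smearing, shift and null part). The *smearing matrix*, the *shift* and the *null part* are

$$\tilde H=(I-\hat B)PW(I-B)^{-1}-D_\alpha,\qquad \xi_t=\tilde D^{-1}(D_\alpha+\tilde H)\vartheta_t,\qquad \epsilon_t=\tilde z_t-\xi_t. \tag{3}$$

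The components are *equally noisy* if all $\epsilon_t^{(c)}$ are distributed as one symmetric variable $X$ with zero in its support, i.e., $\Pr(|X|<a)>0$ for every $a>0$.

These are the objects of the original theorem. Its expanded expression for $\tilde H$, with $B^\star=D_\alpha BD_\alpha^{-1}$, agrees with ours because

$$\tilde H(I-B)=(I-\hat B)(D_\alpha+H)-D_\alpha(I-B)=(I-\hat B)H-(\hat B-B^\star)D_\alpha .$$

**Ranking.** In every comparison below, $r$ ranges over $S^\star$ and $c$ over its complement. We take both sets to be nonempty, since otherwise there is nothing to rank. The score *ranks $S^\star$ first* if $\bar\Delta(r)>\bar\Delta(c)$ for all such pairs. A shift is *constant* if $\vartheta_t=\vartheta$, and we then drop $t$ from $\xi_t$.

## 3 FROM ONE IDENTITY TO ROOT-CAUSE RANKINGS

We state the theorem and then the formula behind it. Appendix B contains the proofs.

**Theorem 3.1** (Ranking under bounded smearing; Anonymous, 2026, Theorem 3.2). *Under Assumption 2.1, the following hold.*

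*(i) Suppose the components are equally noisy. With a constant shift, $\bar\Delta$ ranks $S^\star$ first if and only if $\min_r|\xi_r|>\max_c|\xi_c|$. With a varying shift, it suffices that each pair $(r,c)$ has $|\xi_{t,r}|\ge|\xi_{t,c}|$ for all $t$, with strict inequality for some $t$.*

*(ii) Suppose the shift is constant and every null part has variance at most $\bar\sigma^2$. Then $\bar\Delta$ ranks $S^\star$ first provided that $\min_r|\xi_r|>\max_c(\bar\sigma^2+\xi_c^2)^{1/2}$.*

*(iii) If $\tilde H=0$, both conditions in (i) are met. For any $\tilde H$, the condition for a constant shift is met if*

$$\min_r\frac{|\alpha_r\vartheta_r|-|(\tilde H\vartheta)_r|}{\tilde s_r}>\max_c\frac{|(\tilde H\vartheta)_c|}{\tilde s_c}. \tag{4}$$

**Why a maximum?** For a single noise value $x$, a larger shift can make $|x+a|$ smaller, because shift and noise may cancel. Symmetry lets us pair $x$ with $-x$, and by Equation 1 the pair contributes the larger of $|x|$ and $|a|$. When the null parts share the symmetric law of $X$, every component $j$ therefore has the score

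$$\bar\Delta(j)=\operatorname{avg}_t\,\mathbb E\max\big(|X|,\,|\xi_{t,j}|\big). \tag{5}$$

The noise acts as a random floor with the same law for all components. Enlarging a shift never lowers the score, and it raises the score as soon as the floor can lie below the new shift.

## 4 EVALUATION

### 4.1 Comparison with the Original Proof

**Part (i).** The original argument studies $\phi(a)=\mathbb E|X+a|$ in five steps:

1. Symmetry makes $\phi$ even.
2. The function $\phi$ is convex.
3. Its right derivative is $\Pr(X\ge-a)-\Pr(X<-a)$. Checking this formula, which is stated there without derivation, takes a limit through the expectation and accounts for a possible atom at $-a$.
4. Symmetry rewrites the derivative as $\Pr(|X|\le a)$, which is positive for $a>0$.
5. A convex function with such a right derivative increases strictly on $[0,\infty)$.

Our argument has two steps. It averages Equation 1, and it compares two maxima outcome by outcome. Atoms and the sign of the shift need no separate treatment.

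**The other parts.** The original proof draws on its Lemma C.5, which represents the fault process as a translated copy of the healthy one. The theorem needs only the mean $\mathbb E\tilde z_t=\xi_t$ from the model, and this takes one line. Parts (ii) and (iii) already had immediate proofs, by moment inequalities and the triangle inequality, and we keep those arguments.

### 4.2 Ablation of the Hypotheses

Equation 5 also shows what the hypotheses of part (i) are for.

**Zero in the support.** This hypothesis only ensures that the floor can be arbitrarily low. Without it, a root cause must also clear the lowest floor.

**Proposition 4.1** (Ranking above a noise floor). *Let the shift be constant and let all null parts have the law of a symmetric $X$. Write $\rho$ for the smallest point in the support of $|X|$. Then $\bar\Delta$ ranks $S^\star$ first if and only if $\min_r|\xi_r|>\max(\rho,\max_c|\xi_c|)$.*

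**Dominance at every sample.** Equation 5 does not depend on the order of the samples, so a root cause need not dominate at each of them. For a pair $(r,c)$ and $x\geq 0$, put

$$g(x)=\operatorname{avg}_t\big[\max(x,|\xi_{t,r}|)-\max(x,|\xi_{t,c}|)\big].$$

**Proposition 4.2** (Exact criterion for varying shifts). *Fix the shifts of $r$ and $c$. The inequality $\operatorname{avg}_t\mathbb E|X+\xi_{t,r}|>\operatorname{avg}_t\mathbb E|X+\xi_{t,c}|$ holds for every integrable symmetric $X$ with zero in its support if and only if $g\ge0$ on $[0,\infty)$ and $g(0)>0$.*

For example, let two root causes act in turn over two samples, with shifts $(1,0)$ and $(0,1)$, and let a healthy component receive the smeared shift $(\eta,\eta)$ with $0<\eta<1/2$. The condition in Theorem 3.1(i) fails however small $\eta$ is. Proposition 4.2 still guarantees the ranking for equally noisy components. Indeed, $g(x)=\tfrac12(\max(x,1)+x)-\max(x,\eta)$, and the first term is at least $\max(x,\tfrac12)$.

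**Symmetry.** Mean zero cannot replace symmetry. If $X$ takes the values $-1,0,3$ with probabilities $\tfrac35,\tfrac15,\tfrac15$, then $\mathbb EX=0$ but $\mathbb E|X+1|=1<\tfrac65=\mathbb E|X|$. A shifted component then scores below an unshifted one.

## 5 CONCLUSION

We proved the ranking theorem of CULPRIT at full strength by writing its score as an expected maximum. This turns the one analytic step of the original proof into a pointwise comparison, and it yields two sharper ranking criteria. Like the original theorem, these results concern population scores with the fitted maps held fixed.

## A RELATED WORK

**Root causes as mean shifts.** The closest work is Anonymous (2026), to which the model, the score and Theorem 3.1 are due. Li et al. (2026) identify a mean-shifted variable in a linear acyclic model with unknown graph, and Schkoda & Janzing (2026) obtain a short list of candidates when cycles are allowed. Guo et al. (2026) score an observed variable by the standardized mean shift of its residual given its parents. With the true parents, their score vanishes exactly outside the root causes, which parallels the behaviour of $\xi$ when $\tilde H=0$. Theorem 3.1 concerns the mean *absolute* residual, in which the noise does not average out.

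**Shifts of symmetric variables.** Equation 1 is the formula $\mathbb E|a\varepsilon_1+b\varepsilon_2|=\max(|a|,|b|)$ for independent random signs, a standard tool for Khinchin-type inequalities (Tang & Tkocz, 2026). Anderson (1955) gives a stronger, distributional monotonicity in the shift, but assumes a symmetric unimodal density, which equally noisy components need not have. The condition $g\ge0$ in Proposition 4.2 is a classical form of weak majorization (Marshall et al., 2011). The proofs below invoke none of these results.

## B PROOFS

*Proof of Theorem 3.1.* All expectations below are finite, because $\tilde z_t$ is a fixed linear function of $\zeta_t$ and $\nu_t$.

(i) The sum $|x+a|+|x-a|$ is the largest of the four numbers $\pm(x+a)\pm(x-a)$. These numbers are $\pm2x$ and $\pm2a$, which proves Equation 1. Symmetry gives $\mathbb E|X+a|=\mathbb E|X-a|$, so both equal $\mathbb E\max(|X|,|a|)$. As $\tilde z_t^{(j)}$ is distributed as $X+\xi_{t,j}$, Equation 5 follows.

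For $a>b\ge0$,

$$\max(|X|,a)\ge\max(|X|,b),\quad\text{with strict inequality exactly when }|X|<a. \tag{6}$$

That event has positive probability. Each term of Equation 5 is thus the same strictly increasing function of $|\xi_{t,j}|$. For a constant shift, the scores are therefore ordered exactly as the $|\xi_j|$ are. For a varying shift, every term of $\bar\Delta(r)$ is at least the corresponding term of $\bar\Delta(c)$, and one is larger.

(ii) Assumption 2.1 gives $\mathbb Ey_t=W(I-B)^{-1}\vartheta$, hence $\mathbb E\tilde z_t=\xi$ by Equations 2 and 3. For every $r$, $c$ and $t$,

$$\mathbb E\big|\tilde z_t^{(c)}\big|\le\Big(\mathbb E\big[(\tilde z_t^{(c)})^2\big]\Big)^{1/2}\le(\bar\sigma^2+\xi_c^2)^{1/2}<|\xi_r|=\big|\mathbb E\tilde z_t^{(r)}\big|\le\mathbb E\big|\tilde z_t^{(r)}\big|.$$

Averaging over $t$ gives $\bar\Delta(c)<\bar\Delta(r)$.

(iii) By Equation 3 and $\vartheta_{t,c}=0$,

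$$\tilde s_r\,\xi_{t,r}=\alpha_r\vartheta_{t,r}+(\tilde H\vartheta_t)_r,\qquad \tilde s_c\,\xi_{t,c}=(\tilde H\vartheta_t)_c .$$

If $\tilde H=0$, then $\xi_{t,c}=0$ for all $t$, while $\xi_{t,r}\ne0$ for some $t$ because $\alpha_r\neq0$. This gives both conditions in (i). For any $\tilde H$ and a constant shift, the right side of Equation 4 equals $\max_c|\xi_c|$, and its left side is at most $\min_r|\xi_r|$ by the triangle inequality. □

*Proof of Proposition 4.1.* Equations 5 and 6 did not use the support hypothesis. They show that $\bar\Delta(r)>\bar\Delta(c)$ exactly when $|\xi_r|>|\xi_c|$ and $\Pr(|X|<|\xi_r|)>0$. The latter condition is equivalent to $|\xi_r|>\rho$. □

*Proof of Proposition 4.2.* By Equation 1 and symmetry, the inequality in the statement reads $\mathbb Eg(|X|)>0$.

Suppose $g\ge0$ and $g(0)>0$. Being continuous, $g$ is positive on some interval $[0,\delta)$. The variable $|X|$ falls there with positive probability, hence $\mathbb Eg(|X|)>0$.

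Conversely, the choice $X=0$ gives $g(0)>0$. For $x>0$ and $0<p<1$, let $X$ equal $0$ with probability $p$ and each of $\pm x$ with probability $(1-p)/2$. Then $pg(0)+(1-p)g(x)>0$, and letting $p\to0$ gives $g(x)\ge0$. □
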